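# Minimax Multiple Imputation Tests of Many Parameters Without Equal Fractions of Missing Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple imputation (MI) tests of $k$ parameters usually assume that the $k$ fractions of missing information (FMIs) are equal. We determine how much power can be guaranteed without this assumption. We work in the standard large-sample normal model for proper imputations, allow every rule for combining the $m$ completed-data estimates, and let $k\to\infty$ with $(m-1)/k\to\gamma\in(0,\infty)$. If every FMI is at most $f<1$, the minimax efficiency relative to the observed-data likelihood ratio test (LRT) is $(1-f)/\sqrt{1-\gamma}$ for $\gamma\le f$, and $\sqrt{1-f^2/\gamma}$ for $\gamma\ge f$. The usual equal-FMI statistics guarantee at most $1-f$, however large $\gamma$ is. The optimum is attained by Rubin's Wald statistic after one change: the divisor $m-1$ of the between-imputation variance is reduced by the estimated sum of the FMIs. When the mean FMI is below $\gamma$, the same test is also minimax for each limiting distribution of the FMIs. It can be computed from complete-data LRTs on stacked pairs of data sets. A randomized calibration gives it exact size in the normal model for every $m\ge2$ and every $k$.

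## 1. Background and an Open Question

### 1.1 The Need for a Theory of Power

Multiple imputation (Rubin, 1987) supplies an analyst with $m$ completed data sets. In a test of $k$ parameters, the information lost to missingness is described by a $k\times k$ matrix whose eigenvalues are the FMIs. Only $m-1$ degrees of freedom are available for estimating this matrix. Standard tests therefore assume equal fractions of missing information (EFMI).

Chan and Meng (2022) repaired several defects of the MI LRT by applying the complete-data test to the stacked imputations. They retained EFMI and explained the dilemma behind that choice. Assuming EFMI costs power when it is false, whereas estimating the whole matrix costs power unless $m/k$ is large. They closed by asking for tests that dispense with EFMI, and for powerful tests that are affected by the FMI as little as possible.

We give a minimax answer when the number of tested parameters is large.

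### 1.2 Overview of the Results

- **The limit on power.** Theorem 2 gives the largest power that any combining rule can guarantee when the FMIs are bounded and $m$ is proportional to $k$. The formula changes at $m\approx kf$, and it determines how many imputations a multiparameter test needs.
- **An optimal statistic.** A degrees-of-freedom correction to Rubin's rule attains this limit without knowledge of $f$.
- **Adaptation.** Suppose that the sum of the FMIs, divided by $m-1$, has a limit below one. Then the limiting power is the same in all directions of equal observed-data noncentrality. It is also minimax for the limiting distribution of the FMIs (Theorem 3).
- **Calibration and computation.** A randomized version has exact size in the large-sample model for all $m\ge2$ and $k$ (Theorem 1). The only model-specific routine needed is the complete-data LRT.

The rest of this section fixes the setting. Section 2 states the main results, Section 3 treats computation and comparisons, and Section 4 lists limitations. Appendices A and B contain the auxiliary results and proofs.

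### 1.3 Notation and the Large-Sample Model

We test $H_0:\theta=\theta_0$, where $\theta\in\mathbb R^k$, from a sample of size $n$. Let $\widehat\theta^{(\ell)}$ be the estimate from the completed data set $X^{(\ell)}$, and let $\mathcal U$ be the complete-data variance. Put $\xi_\ell=\mathcal U^{-1/2}(\widehat\theta^{(\ell)}-\theta_0)$. Write $\mathcal D(X)$ for the complete-data LRT statistic, and $X^{(\ell,\ell')}$ for two completed data sets stacked by rows.

**Assumption 1.** As $n\to\infty$ with $m,k$ fixed, under $H_0$ or a local alternative,
$$\xi_\ell\Rightarrow\mu+(I+\mathcal R)^{1/2}Z_0+\mathcal R^{1/2}Z_\ell$$
jointly in $\ell$. Here $Z_0,\dots,Z_m$ are independent $\mathcal N_k(0,I)$ vectors, $\mathcal R\succeq0$, and $\mu=0$ under $H_0$. Moreover,
$$\mathcal D(X^{(\ell)})=\|\xi_\ell\|^2+o_p(1),\qquad \mathcal D(X^{(\ell,\ell')})=\tfrac12\|\xi_\ell+\xi_{\ell'}\|^2+o_p(1).$$

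This is the usual consequence of a regular model and proper imputation; see Chan and Meng (2022) and Chan (2022, Theorem 3.1). The eigenvalues $r_j$ of $\mathcal R$ are the odds of missing information, and $f_j=r_j/(1+r_j)$ are the FMIs. EFMI means $\mathcal R\propto I$.

Put $\nu=m-1$. Let $x$ be the mean of the $\xi_\ell$. Let $y_1,\dots,y_\nu$ be $(1+1/m)^{1/2}$ times a fixed set of orthonormal contrasts of the $\xi_\ell$. In the limit these vectors are independent, with
$$x\sim\mathcal N_k(\mu,T),\qquad y_i\sim\mathcal N_k(0,R),\qquad R=(1+1/m)\mathcal R,\quad T=I+R.\tag{1.1}$$
Let $Y$ have rows $y_i^\top$, and put $S=Y^\top Y/\nu$.

An *MI test* is any test, possibly randomized, based on $(x,Y)$ in model (1.1). This class contains the large-sample forms of the rules built from the $\widehat\theta^{(\ell)}$, their variance estimates, and LRTs on stacks of whole data sets.

The benchmark is the observed-data LRT. Its statistic is noncentral $\chi^2_k$ with noncentrality
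$$\lambda(\mu,\mathcal R)=\mu^\top(I+\mathcal R)^{-1}\mu .$$
If $\lambda=\delta\sqrt{2k}$ and $k\to\infty$, its power at level $\alpha$ tends to $\Phi(\delta-z_\alpha)$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. A test with limiting power $\Phi(e\delta-z_\alpha)$ is said to have *efficiency* $e$. Since $\lambda$ is proportional to $n$, this is a ratio of sample sizes.

### 1.4 Existing Tests and Related Work

In model (1.1), the classical MI Wald statistic is $x^\top(I+S)^{-1}x/k$. The statistics of Li, Raghunathan and Rubin (1991) and Meng and Rubin (1992), and the statistic $\widehat D^+_{\rm L}$ of Chan and Meng, all reduce to
$$\|x\|^2/(k+\operatorname{tr}S).\tag{1.2}$$
The robust version of Chan and Meng changes only the denominator. Chan (2022) estimates the individual odds by stacking and uses them to calibrate (1.2) without EFMI, but keeps the statistic itself. We know of no sharp minimax result for MI tests with unequal FMIs.

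The closest results on power concern Hotelling's problem, in which $x$ and the $y_i$ have the same covariance.

- Bai and Saranadasa (1996) quantified the cost of inverting $S$.
- Chen et al. (2011) and Li et al. (2020) developed ridge-regularized tests. The latter paper finds a minimax choice within the ridge family.
- Robinson and Latimer (2025) optimize over spectral shrinkage rules for a given signal prior.
- The preprint arXiv:2612.45183 obtains maximin power for covariances with known coefficients and an unknown subspace. Like us, it reserves some contrasts for calibration.

Our bounds apply to all tests. They depend on a feature that Hotelling's problem lacks: one component of $T$ is known, and only the other is estimated.

## 2. A Minimax MI Test

### 2.1 A Corrected Divisor for the Between-Imputation Variance

The matrix $(I+S)^{-1}$ overestimates $T^{-1}$, by an amount that depends on the direction. To correct this, define
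$$\widehat d=\min\{d\ge1:\operatorname{tr}(YY^\top+dI)^{-1}\le1\},\qquad A(Y)=\big(I+Y^\top Y/\widehat d\,\big)^{-1},\tag{2.1}$$
with $A(Y)=I$ if $Y$ has no rows. Let $\widehat f_1,\dots,\widehat f_k$ be the eigenvalues of $I-A(Y)$. Whenever $\widehat d>1$, definition (2.1) gives
$$\widehat d=m-1-\sum_{j=1}^k\widehat f_j .$$

Our statistic is $\widehat D=x^\top A(Y)x/k$. In Rubin's notation it is
$$\widehat D=\frac1k(\bar\theta-\theta_0)^\top\Big\{\bar U+\Big(1+\frac1m\Big)\frac{m-1}{\widehat d}B\Big\}^{-1}(\bar\theta-\theta_0).\tag{2.2}$$

The same rescaling is known in distributed optimization, where it removes the bias of a regularized inverse Hessian (Dereziński et al., 2020; Zhang and Pilanci, 2023; Romanov, Zhang and Pilanci, 2024). Our contribution is to show that it solves the minimax testing problem.

### 2.2 An Exact Reference Distribution

Choose $b$ with $1\le b\le\nu$, and compute $A$ by (2.1) from $y_{b+1},\dots,y_\nu$ only. Generate independent $\mathcal N_k(0,I)$ vectors $z_1,\dots,z_b$, and put $x_0=x$ and $x_i=y_i+z_i$. With $u$ uniform on the unit sphere of $\mathbb R^{b+1}$, define
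$$K=(x_i^\top Ax_j)_{0\le i,j\le b},\qquad p=\mathrm P_u(u^\top Ku\ge K_{00}).\tag{2.3}$$
The added noise equalizes the covariances, so (2.3) is a rotation test in the sense of Langsrud (2005). Let $\varphi^*$ be the test that rejects when $p\le\alpha$.

**Theorem 1.** *In model (1.1), the following hold for all $m\ge2$, $k\ge1$, $1\le b\le\nu$ and $\mathcal R\succeq0$.*

*(i) If $\mu=0$, then $p$ is uniform on $(0,1)$.*

*(ii) The value of $p$ does not increase when $x$ is multiplied by a constant greater than one. The power of $\varphi^*$ tends to one as $\|\mu\|\to\infty$.*

### 2.3 The Minimax Power

**Assumption 2.** The constants $\alpha,f\in(0,1)$ and $\delta>0$ are fixed. In model (1.1), $k\to\infty$ and $\nu/k\to\gamma\in(0,\infty)$. The test $\varphi^*$ uses $b\to\infty$ with $b/\nu\to0$.

Put $r_*=f/(1-f)$. Then $\mathcal C_f=\{\mathcal R:0\preceq\mathcal R\preceq r_*I\}$ is the set of matrices whose FMIs are all at most $f$. The *guaranteed power* of a test $\varphi$ is
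$$\pi_k(\varphi)=\inf\{\mathrm E_{\mu,\mathcal R}\,\varphi:\ \mathcal R\in\mathcal C_f,\ \lambda(\mu,\mathcal R)\ge\delta\sqrt{2k}\}.$$
Define
$$e(\gamma,f)=\begin{cases}(1-f)/\sqrt{1-\gamma},&\gamma\le f,\\[2pt] \sqrt{1-f^2/\gamma},&\gamma\ge f.\end{cases}\tag{2.4}$$

**Theorem 2.** *Suppose Assumption 2 holds.*

*(i) Every sequence of MI tests whose size over $\mathcal C_f$ is at most $\alpha+o(1)$ satisfies*
$$\limsup\pi_k(\varphi_k)\le\Phi\{e(\gamma,f)\delta-z_\alpha\}.$$

*(ii) The test $\varphi^*$, which depends on neither $f$ nor $\delta$, satisfies*
$$\pi_k(\varphi^*)\to\Phi\{e(\gamma,f)\delta-z_\alpha\}.$$

The two branches describe different behavior. When the total missing information exceeds the number of imputations, $A$ is asymptotically a projection. The test then discards every direction in which the imputations differ. With more imputations, it downweights those directions instead.

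The proof of (i) also covers $m/k\to0$, including fixed $m$. In that case no test can guarantee an efficiency above $1-f$.

### 2.4 Adaptation to the FMIs and an $F$ Reference

Theorem 2 concerns the worst member of $\mathcal C_f$. We now consider each distribution of the odds separately. For a probability distribution $H$ on $[0,r_*]$, let
$$\bar f_j=\int\Big(\frac r{1+r}\Big)^jdH(r),\qquad j=1,2,$$
and, when $\bar f_1<\gamma$, let
$$e_H=\Big(1+\frac{\bar f_1^{\,2}}{\gamma-\bar f_2}\Big)^{-1/2}.\tag{2.5}$$
A sequence $\mathcal R_k$ *has limit $H$* if the empirical distribution of its eigenvalues converges weakly to $H$.

When $\bar f_1<\gamma$, randomization and sample splitting can be avoided. Let $\varphi^F$ be the test that computes $\widehat D$ from all of $Y$ and refers it to $F_{k,\widehat{\rm df}}$, where
$$\widehat{\rm df}=\frac{k^2}{(\nu-\widehat d)^2\operatorname{tr}(YY^\top+\widehat dI)^{-2}}\in(0,\infty].\tag{2.6}$$
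This estimates $(m-1-\sum_jf_j^2)/\bar f_1^{\,2}$, a multivariate counterpart of Rubin's $(m-1)/f^2$.

**Theorem 3.** *Suppose Assumption 2 holds, and let $H$ be a distribution on $[0,r_*]$ with $\bar f_1<\gamma$.*

*(i) Let $\mathcal R_k\in\mathcal C_f$ have limit $H$. Then the null rejection probability of $\varphi^F$ tends to $\alpha$. For every sequence $\mu_k$ with $\lambda(\mu_k,\mathcal R_k)/\sqrt{2k}\to\delta$, the powers of $\varphi^*$ and $\varphi^F$ both tend to $\Phi(e_H\delta-z_\alpha)$.*

*(ii) There is a sequence $\mathcal R_k\in\mathcal C_f$ with limit $H$ that has the following property. Let $\mathcal O_k=\{O\mathcal R_kO^\top:O\text{ orthogonal}\}$. Every sequence of MI tests whose size over $\mathcal O_k$ is at most $\alpha+o(1)$ satisfies*
$$\limsup\ \inf\{\mathrm E_{\mu,\mathcal R}\,\varphi_k:\ \mathcal R\in\mathcal O_k,\ \lambda(\mu,\mathcal R)=\delta\sqrt{2k}\}\le\Phi(e_H\delta-z_\alpha).$$

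Part (ii) applies even to an analyst who is told all $k$ FMIs. The loss comes from not knowing the directions to which they belong.

Its proof uses the structure of MI directly. Under $H_0$ we can write $x=y_0+z$, where $z$ is the complete-data estimation error and $y_0$ behaves as one more, unseen, between-imputation contrast. We construct a prior on $\mu$ whose log-likelihood ratio has two leading terms. One is our statistic, and the other is a quadratic form in $z$. A symmetry of $y_0,\dots,y_\nu$ then shows that the second term cannot improve the power of an invariant test.

## 3. Computation and Comparisons

### 3.1 Computing the Test by Stacking

Both tests can be computed from the inner products of the $\xi_\ell$, and stacking recovers these.

**Algorithm 1.**

1. Set $\Gamma_{\ell\ell}=\mathcal D(X^{(\ell)})$. For $\ell\ne\ell'$, set $\Gamma_{\ell\ell'}=\mathcal D(X^{(\ell,\ell')})-(\Gamma_{\ell\ell}+\Gamma_{\ell'\ell'})/2$.
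2. Find a positive semidefinite matrix of rank at most $k$ that is nearest to $\Gamma$ in Frobenius norm. Write it as the Gram matrix of vectors $\widehat\xi_1,\dots,\widehat\xi_m\in\mathbb R^k$.
3. Form $x$ and $Y$ from these vectors, and compute $p$ by (2.3).

**Proposition 1.** *The output of Algorithm 1 is invariant to re-parametrization. Under Assumption 1, it converges in distribution as $n\to\infty$ to the $p$-value (2.3) of model (1.1).*

### 3.2 Comparison with the Existing Statistics

A single parameter with no missing information is enough to make the existing statistics suboptimal.

**Proposition 2.** *Suppose Assumption 2 holds. Let $\mathcal R=\operatorname{diag}(0,r_*,\dots,r_*)$, and let $\mu$ lie along the first axis with $\|\mu\|^2=\delta\sqrt{2k}$. Let $c$ be a critical value that depends only on $Y$ and on independent randomness. Consider tests whose null rejection probability at $\mathcal R$ is at most $\alpha+o(1)$.*

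*(i) The test $\|x\|^2>c$ has power at most $\Phi\{(1-f)\delta-z_\alpha\}+o(1)$.*

*(ii) The test $x^\top(I+S)^{-1}x>c$ has power at most $\Phi(e'\delta-z_\alpha)+o(1)$, for some $e'<e(\gamma,f)$.*

Hence no recalibration of (1.2) from the between-imputation variation can make it minimax. Table 1 shows the size of the gap.

**Table 1.** Guaranteed efficiency. The last four columns are values of (2.4).

| $f$ | Bound for (1.2), any $\gamma$ | $\gamma=1/4$ | $\gamma=1/2$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|---|---|
| 0.3 | 0.70 | 0.81 | 0.91 | 0.95 | 0.98 |
| 0.5 | 0.50 | 0.58 | 0.71 | 0.87 | 0.94 |
| 0.8 | 0.20 | 0.23 | 0.28 | 0.60 | 0.82 |

### 3.3 How Many Imputations Are Needed?

By Theorem 2, guaranteeing an efficiency $e\in[\sqrt{1-f},1)$ for large $k$ requires, and is achieved by,
$$m\sim\frac{kf^2}{1-e^2}.$$
For $f=1/2$, Rubin's formula $(1+f/m)^{-1}$ for scalar estimation gives 95% efficiency with ten imputations. The same guarantee for a test of many parameters takes about $2.6k$ imputations.

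## 4. Conclusion, Limitations and Open Problems

In the regime studied here, the cost of dropping EFMI is given by (2.4), and a corrected Wald statistic pays no more than that cost. The results have the following limits.

- The power results let $n\to\infty$ first, and then $m,k\to\infty$ with the FMIs bounded away from one. We give no convergence rates or simulations. For small $m$, the splitting and noise in (2.3) cost power.
- A minimax test is not uniformly best. If EFMI holds exactly, (1.2) is more powerful.
- When $\bar f_1\ge\gamma$, Theorem 2 still applies, but we have not determined the minimax power for each individual $H$.
- The bounds concern rules that combine analyses of whole data sets. An analyst who uses unit-level scores, as in Wang and Robins (1998), has more information. Uncongenial imputation that violates Assumption 1 is not covered.

## Appendix A. Supplementary Results

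Throughout this appendix, $\nu/k\to\gamma\in(0,\infty)$ and $\mathcal R\in\mathcal C_f$ has limit $H$. Limits of random quantities are in probability. Note that $\|R-\mathcal R\|\to0$, and that $\|S\|$ is bounded with probability tending to one.

### A.1 Limits of Traces

We use the asymptotic freeness of Wishart and deterministic matrices (Voiculescu, 1991; Collins and Śniady, 2006, for the real case). For every product $W$ of continuous functions of $S$ and of $\mathcal R$, the normalized trace $k^{-1}\operatorname{tr}W$ has a nonrandom limit $\tau(W)$, which depends only on $\gamma$ and $H$. The functional $\tau$ is a tracial state on an algebra generated by bounded elements $s,r\ge0$, the limits of $S$ and $\mathcal R$.

Write $\langle W\rangle=\tau(W)/\gamma$. For $\zeta\notin[0,\infty)$, define
$$G_\zeta=(s-\zeta)^{-1},\quad \omega_\zeta=\zeta(1+\langle rG_\zeta\rangle),\quad \beta_\zeta=\zeta/\omega_\zeta,\quad M_\zeta=(\beta_\zeta r-\zeta)^{-1}=\frac1{\beta_\zeta(r-\omega_\zeta)}.$$
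The function $\langle rG_\zeta\rangle$ is the Stieltjes transform of a positive measure on $[0,\infty)$. Hence $\operatorname{Im}\omega_\zeta\ge\operatorname{Im}\zeta$ in the upper half-plane, and $\omega_\zeta<0$ for $\zeta<0$. All four quantities are therefore well defined.

A *word* is a product of letters, each of which is $s$, a resolvent $G_{\zeta'}$, or a continuous function of $r$. A *cutting* of a word selects $q\ge1$ letters of the first two kinds. It replaces each selected $s$ by a bar, and each selected $G_{\zeta'}$ by $G_{\zeta'}|G_{\zeta'}$. This leaves pieces $W_0|\cdots|W_q$, where an empty piece equals 1. The *weight* $c$ of the cutting is the product of $-\beta_{\zeta'}$ over the selected resolvents.

**Lemma A.1.** *We have $\langle sG_\zeta\rangle=1-\beta_\zeta$. For every word $W$,*
$$\langle G_\zeta W\rangle=\langle M_\zeta W\rangle-\beta_\zeta\sum_{\text{cuttings}}c\,\langle G_\zeta W_0r\rangle\langle rW_1\rangle\cdots\langle rW_{q-1}\rangle\langle rW_qM_\zeta\rangle.\tag{A.1}$$

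*Proof.* This is the standard leave-one-out calculation. Let $y=y_1$, and mark with a minus sign the matrices computed without it. For a resolvent $G$ of $S$, put $\widehat\beta=(1+y^\top G^-y/\nu)^{-1}$. Then
$$S=S^-+yy^\top/\nu,\qquad G=G^--\widehat\beta\,G^-(yy^\top/\nu)G^-,\qquad y^\top G=\widehat\beta\,y^\top G^-.$$

For any word $P$, independence of $y$ and $P^-$ gives $y^\top P^-y/\nu\to\langle rP\rangle$. In particular $\widehat\beta\to\beta$. Exchangeability gives $\mathrm E\operatorname{tr}(SP)/\nu=\mathrm E\,y^\top Py/\nu$. Both variables have bounded second moments, so their limits agree.

Taking $P=G_\zeta$ yields $\langle sG_\zeta\rangle=\beta_\zeta\langle rG_\zeta\rangle=1-\beta_\zeta$. Now take $P=G_\zeta WM_\zeta$ and expand each letter of $W$. Since $sG_\zeta=1+\zeta G_\zeta$, we obtain
$$\langle WM_\zeta\rangle+\zeta\langle G_\zeta WM_\zeta\rangle=\beta_\zeta\langle G_\zeta WM_\zeta r\rangle+\beta_\zeta\Sigma,$$
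where $\Sigma$ is the sum in (A.1). Rearranging proves (A.1). ∎

For $a>0$, put $A_a=a(S+aI)^{-1}$. Let $\kappa=\kappa(a)$ be the unique positive root of
$$\frac a\kappa+\frac1\gamma\int\frac r{r+\kappa}\,dH=1.\tag{A.2}$$
With $P(r)=\{(r+\kappa)(r+\kappa')\}^{-1}$, define
$$N(\kappa,\kappa')=\int(1+r)^2P\,dH+\frac{\{\int r(1+r)P\,dH\}^2}{\gamma-\int r^2P\,dH}.$$
The next lemma collects standard facts in the form that we need.

**Lemma A.2.** *Let $\kappa=\kappa(a)$ and $\kappa'=\kappa(a')$.*

*(a) $\nu^{-1}\operatorname{tr}(YY^\top/\nu+aI)^{-1}\to1/\kappa$.*

*(b) For continuous $g$, $k^{-1}\operatorname{tr}\{g(\mathcal R)A_a\}\to\kappa\int g(r)(r+\kappa)^{-1}dH$. For nonrandom unit vectors $v$, $v^\top\{A_a-\kappa(\mathcal R+\kappa I)^{-1}\}v\to0$.*

*(c) $k^{-1}\operatorname{tr}(A_aTA_{a'}T)\to\kappa\kappa'N(\kappa,\kappa')$.*

*Proof.* The word $g(r)$ has no cuttings, so $\langle G_\zeta g(r)\rangle=\langle M_\zeta g(r)\rangle$. Taking $g(r)=r$ gives
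$$\beta_\zeta=1-\langle r/(r-\omega_\zeta)\rangle.\tag{A.3}$$
Thus $\omega_{-a}=-\kappa$, which proves the first part of (b).

The second part of (b) is the deterministic equivalent of Rubio and Mestre (2011, Theorem 1). In our setting it states that $v^\top\{(S+aI)^{-1}-(\beta_{-a}R+aI)^{-1}\}v\to0$.

The limiting spectrum of $YY^\top/\nu$ has Stieltjes transform $(\langle sG_\zeta\rangle-1)/\zeta=-1/\omega_\zeta$. This proves (a).

For (c), put $J(g)=\beta_{-a}\beta_{-a'}\langle G_{-a}(1+r)G_{-a'}g(r)\rangle$. By (A.1),
$$J(g)=\langle(1+r)gP\rangle+J(r)\langle rgP\rangle .$$
By (A.2), $\langle r^2P\rangle<1$. Solve for $J(r)$, take $g=1+r$, and use $a=\kappa\beta_{-a}$. ∎

We also need a concentration bound. Let $B$ be nonrandom and bounded, and let $G=(S+aI)^{-1}$ with $a$ in a compact subset of $\{\operatorname{Re}a>0\}$. The gradient of $\operatorname{tr}(BG)$ with respect to $Y$ is $-YG(B+B^\top)G/\nu$, and $\|YG\|_F=O(\nu)$. Writing $Y=ZR^{1/2}$ with $Z$ standard normal, we conclude that
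$$\operatorname{tr}(BG)\text{ is an }O(1)\text{-Lipschitz function of }Z.\tag{A.4}$$
Its deviation from its mean is therefore sub-Gaussian, with a bounded constant.

### A.2 Diagonal Entries in the Sample Eigenbasis

Let $\varrho$ be the law of $s$. Let $v_1,\dots,v_k$ be an orthonormal eigenbasis of $S$, chosen uniformly at random within each eigenspace.

The next lemma is a statement of quantum ergodicity type. Ledoit and Péché (2011) computed averaged overlaps for sample covariance matrices. The use of two resolvents to control individual overlaps follows an idea used for Wigner matrices by Cipolloni, Erdős and Schröder (2021).

**Lemma A.3.** *Suppose $H\{0\}=0$. Let $F$ be a real self-adjoint polynomial in continuous functions of $s$ and of $r$, and let $F_k$ be the corresponding matrix. Define $\bar F$ by $\tau\{g(s)F\}=\int g\bar F\,d\varrho$ for all continuous $g$. Then*
$$\frac1k\sum_{j=1}^k(v_j^\top F_kv_j)^2\le\int\bar F^2d\varrho+o_p(1).$$

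*Proof.* We have $|\bar F|\le\|F\|$. By uniform approximation, we may therefore assume that $F$ is a polynomial in $s$ and continuous functions of $r$.

We use the following results of Silverstein and Choi (1995). The law $\varrho$ has mass $(1-\gamma)_+$ at zero and a density $\varrho'$ on $(0,\infty)$. For each $t>0$, the transform $-1/\omega_{t+i\eta}$ has a finite limit as $\eta\downarrow0$, with imaginary part $\pi\varrho'(t)/\gamma$.

Fix $t>0$ with $\varrho'(t)>0$, and put $\zeta=t+i\eta$. In Steps 1–3, $O(1)$ refers to $\eta\downarrow0$. The value $\omega=\omega_\zeta$ converges to a point of the open upper half-plane. Hence $\beta_\zeta$ and $\|M_\zeta\|$ are $O(1)$.

*Step 1: one resolvent.* Let $W$ be a word without resolvents. Its functions of $r$ may depend on $\eta$, provided they stay bounded. Then $\langle G_\zeta W\rangle=O(1)$. This follows from (A.1) by induction on the number of letters $s$, because each $W_0r$ has fewer such letters than $W$. The same bound holds for $\bar\zeta$.

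*Step 2: two resolvents.* For $\zeta'\in\{\zeta,\bar\zeta\}$ and a word $B$ without resolvents, write
$$[B]=\langle G_\zeta FG_{\zeta'}B\rangle,$$
and extend this notation linearly. Apply (A.1) to each monomial of $FG_{\zeta'}B$.

The first term of (A.1) is $O(1)$ by Step 1. So is every term with a cut inside $F$, because each of its factors contains at most one resolvent. Every remaining term is $[B_0r]$ times a bounded coefficient that does not depend on $F$. Here $B_0$ is empty, or is the part of $B$ preceding one of its letters $s$. Induction on the number of letters $s$ in $B$ gives
$$[B]=c_B(\eta)[r]+O(1),\tag{A.5}$$
where $c_B$ is bounded and does not depend on $F$. For $B=g(r)$, the coefficient is
$$c_B=\Big\langle\frac{r\,g(r)}{(r-\omega_\zeta)(r-\omega_{\zeta'})}\Big\rangle .$$

*Step 3: the singular part.* First let $\zeta'=\zeta$, and put $h=r/(r-\omega)$. Multiplying (A.3) by $\omega$ and taking imaginary parts gives $\eta=(1-\langle|h|^2\rangle)\operatorname{Im}\omega$. Hence $\langle|h|^2\rangle<1$, and
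$$\operatorname{Re}(1-c_r)=1-\operatorname{Re}\langle h^2\rangle\ge2\langle(\operatorname{Im}h)^2\rangle .$$
The right side is bounded away from zero. Thus (A.5) gives $[r]=O(1)$, and then $[F]=O(1)$.

Next let $\zeta'=\bar\zeta$. The coefficient $c_1=\langle r/|r-\omega|^2\rangle$ is bounded away from zero, so
$$[B]=(c_B/c_1)[1]+O(1).$$
We have $\eta G_\zeta G_{\bar\zeta}=\operatorname{Im}G_\zeta$. Convergence of Poisson integrals gives $\tau(F\operatorname{Im}G_\zeta)\to\pi\varrho'(t)\bar F(t)$ for almost every $t$.

Apply the last display with 1 between the resolvents and $B=F$. This shows that $c_F/c_1\to\bar F(t)$. Apply it again with $F$ between the resolvents. This gives $\eta\,\tau(G_\zeta FG_{\bar\zeta}F)\to\pi\varrho'(t)\bar F(t)^2$.

Combining the two choices of $\zeta'$, we obtain, for $\varrho$-almost every $t>0$,
$$\eta\,\tau\{(\operatorname{Im}G_\zeta)F(\operatorname{Im}G_\zeta)F\}\to\tfrac\pi2\varrho'(t)\bar F(t)^2.\tag{A.6}$$

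*Step 4: positive eigenvalues.* Let $s_j$ be the eigenvalue belonging to $v_j$. The measures
$$k^{-1}\sum_{i,j}(v_i^\top F_kv_j)^2\delta_{(s_i,s_j)}$$
converge weakly to the positive measure $\Xi$ defined by $\int g_1\otimes g_2\,d\Xi=\tau\{g_1(s)Fg_2(s)F\}$.

The marginals of $\Xi$ are at most $\|F\|^2\varrho$. Its restriction to the diagonal therefore has a density $\chi\le\|F\|^2\varrho'$ on $(0,\infty)$. The left side of (A.6) is at least
$$\int\frac{\eta^3\chi(t')}{\{(t'-t)^2+\eta^2\}^2}\,dt',$$
which tends to $\pi\chi(t)/2$ for almost every $t$. Hence $\chi\le\bar F^2\varrho'$. For every $t_0>0$, the portmanteau theorem for closed sets now gives
$$k^{-1}\sum_{s_j\ge t_0}(v_j^\top F_kv_j)^2\le\int_{(0,\infty)}\bar F^2d\varrho+o_p(1).$$

*Step 5: small eigenvalues.* The kernel of $S$ has dimension $k_0\ge(k-\nu)_+$, so $k_0/k\to\varrho\{0\}$. The proportion of eigenvalues in $(0,t_0)$ is then at most $\varrho(0,t_0]+o_p(1)$. Their contribution is negligible as $t_0\downarrow0$.

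If $\varrho\{0\}=0$, the proof is complete. Otherwise, let $P_0$ be the projection onto the kernel. The preceding count implies $\operatorname{tr}(P_0F_k)/k_0\to\bar F(0)$. For a uniform unit vector $v$ in the kernel, $v^\top F_kv$ has mean $\operatorname{tr}(P_0F_k)/k_0$ and variance at most $2\|F_k\|^2/k_0$. The kernel therefore contributes $\varrho\{0\}\bar F(0)^2+o_p(1)$. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

Under $H_0$, the vectors $x_0,\dots,x_b$ are independent $\mathcal N_k(0,T)$ and are independent of $A$. Hence $OKO^\top$ has the law of $K$ for every orthogonal $O$. Given the eigenvalues of $K$, the entry $K_{00}$ therefore has the law of $u^\top Ku$. This law is continuous unless $K$ is a multiple of $I$. That event has probability zero, because $A\succ0$ implies $K_{01}\ne0$ almost surely. This proves (i).

For (ii), fix $u$ with $|u_0|<1$ and put $v=\sum_{i\ge1}u_ix_i$. The function
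$$c\mapsto(cu_0x+v)^\top A(cu_0x+v)-c^2x^\top Ax$$
is concave and is nonnegative at zero. So the indicator that it is nonnegative is nonincreasing in $c\ge0$. Its value at $c=1$ tends to $-\infty$ as $\|x\|\to\infty$. Averaging over $u$ proves both claims. ∎

### B.2 Proof of Theorem 3(i) and of the Guarantee in Theorem 2(ii)

Take any sequence $(\mu,\mathcal R)$ with $\mathcal R\in\mathcal C_f$. By passing to subsequences, we may assume that $\mathcal R$ has a limit $H$ and that $\lambda/\sqrt{2k}$ converges in $[0,\infty]$. Removing $b=o(\nu)$ rows of $Y$ does not change $\gamma$. Steps 1 and 2 therefore apply to the matrix $A$ of either test.

*Step 1: the matrix $A$.* We have $A=A_{\widehat a}$, where $\widehat a$ is $\widehat d$ divided by the number of rows used. By (A.2), $\kappa(a)-1$ has the sign of $a-(1-\bar f_1/\gamma)$. Lemma A.2(a) and monotonicity in $a$ give
$$\widehat a\to a_*=(1-\bar f_1/\gamma)_+ .$$

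Suppose that $\bar f_1<\gamma$. Then $\kappa(a_*)=1$ and $\|A-A_{a_*}\|\to0$. Lemma A.2 gives
$$\mu^\top A\mu=\lambda\{1+o_p(1)\},\qquad k^{-1}\operatorname{tr}(AT)^2\to N(1,1)=e_H^{-2}.\tag{B.1}$$

Suppose instead that $\bar f_1\ge\gamma$, so that $\gamma\le f$. Since $H(0,\infty)\ge\bar f_1/f>\gamma$, there is $c>0$ with $H(c,\infty)>\gamma$. Hence $YY^\top\succeq cZZ^\top$ for a standard normal matrix $Z$ whose ratio of columns to rows has a limit above one. The nonzero eigenvalues of $S$ thus exceed some $c'>0$ with probability tending to one.

On that event, $\|A_a-P_0\|\le a/c'$ for all $a>0$, where $P_0$ is the projection onto the kernel of $S$. For each fixed $a>0$ we have $\kappa(a)>1$, and so $\kappa(\mathcal R+\kappa I)^{-1}\succeq(I+\mathcal R)^{-1}$. Apply Lemma A.2(b) and let $a\downarrow0$. Since $\operatorname{tr}P_0/k\to1-\gamma$, we obtain
$$\mu^\top A\mu\ge\lambda\{1-o_p(1)\},\qquad 1-\gamma-o_p(1)\le\frac{\operatorname{tr}(AT)^2}k\le\frac{1-\gamma}{(1-f)^2}+o_p(1).\tag{B.2}$$

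*Step 2: the statistic.* Put $\sigma^2=2\operatorname{tr}(AT)^2$, which is of order $k$. Suppose that $\lambda=O(\sqrt k)$. The term $2\mu^\top A(x-\mu)$ is then $O_p(k^{1/4})$. Since $\|AT\|$ is bounded, Lyapunov's theorem gives, conditionally on $A$,
$$\{x^\top Ax-\operatorname{tr}(AT)-\mu^\top A\mu\}/\sigma\Rightarrow\mathcal N(0,1).\tag{B.3}$$

*Step 3: the rotation distribution.* We follow the second-moment argument of Hoeffding (1952). Let $u,u'$ be independent uniform unit vectors. Given them, $\sum u_ix_i$ and $\sum u_i'x_i$ are jointly normal. Their means are $u_0\mu$ and $u_0'\mu$, their covariances are $T$, and their cross-covariance is $(u^\top u')T$. Because $b\to\infty$, the quantities $u_0$, $u_0'$ and $u^\top u'$ tend to zero.

If $\lambda=O(\sqrt k)$, it follows that $u^\top Ku$ and $u'^\top Ku'$, centered at $\operatorname{tr}(AT)$ and divided by $\sigma$, converge to independent standard normals. The standardized rotation distribution function thus has mean tending to $\Phi$ and variance tending to zero at each point. Together with (B.3), this gives
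$$\mathrm E\varphi^*=\mathrm E\,\Phi(\mu^\top A\mu/\sigma-z_\alpha)+o(1).\tag{B.4}$$

If $\lambda/\sqrt k\to\infty$, then $K_{00}-u^\top Ku=\mu^\top A\mu+o_p(\lambda)$. Hence $\mathrm Ep\to0$, and the power tends to one.

Equations (B.1) and (B.4) prove Theorem 3(i) for $\varphi^*$.

*Step 4: the worst case.* We claim that $e_H\ge e(\gamma,f)$ whenever $\bar f_1<\gamma$. If $\gamma>f$, then
$$e_H^{-2}\le1+\frac{f^2}{\gamma-f^2}=e(\gamma,f)^{-2}.$$
If $\gamma\le f$, then $\bar f_2\le f\bar f_1$ and $\bar f_1<\gamma$ give
$$e_H^{-2}\le1+\frac\gamma{1-f}\le\frac{1-\gamma}{(1-f)^2}.$$
The last inequality is equivalent to $\gamma(2-f)\le f(2-f)$.

Combining the claim with (B.1), (B.2) and Step 3 gives
$$\liminf\pi_k(\varphi^*)\ge\Phi\{e(\gamma,f)\delta-z_\alpha\}.$$
The reverse inequality follows from Theorem 1 and Theorem 2(i), which is proved in Section B.5.

*Step 5: the $F$ reference.* Assume $\bar f_1<\gamma$. For $G=(S+aI)^{-1}$, put
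$$\Theta(a)=\operatorname{tr}(RG)\{1-\operatorname{tr}(SG)/\nu\}-\operatorname{tr}(SG).$$
Gaussian integration by parts in $\mathrm E\,y_i^\top Gy_i$ gives $\mathrm E\Theta(a)=\mathrm E\operatorname{tr}(SGRG)/\nu=O(1)$.

By (A.4) and the identity $\operatorname{tr}(SG)=k-a\operatorname{tr}G$, the variable $\Theta(a)$ is $O(1)$-Lipschitz in $Z$. Hence $\mathrm E|\Theta(a)|^2=O(1)$, uniformly on a small complex circle around $a_*$. Cauchy's formula then gives $\Theta(\widehat a)=O_p(1)$.

With probability tending to one, $\widehat d>1$, and then $\widehat a=1-\operatorname{tr}(SG)/\nu$ at $a=\widehat a$. On this event,
$$\operatorname{tr}(AT)=k-\operatorname{tr}(SG)+\widehat a\operatorname{tr}(RG)=k+\Theta(\widehat a).$$

The functions in Lemma A.2(a) are convex and have a smooth limit, so their derivatives converge locally uniformly. By (A.2), $d\kappa/da=\gamma/(\gamma-\bar f_2)$ at $a_*$. Therefore
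$$\nu\operatorname{tr}(YY^\top+\widehat dI)^{-2}\to\frac\gamma{\gamma-\bar f_2},\qquad \frac{\nu-\widehat d}k\to\bar f_1,\qquad 1+\frac k{\widehat{\rm df}}\to e_H^{-2}.$$
The $F$ critical value is thus $1+z_\alpha e_H^{-1}\sqrt{2/k}+o_p(k^{-1/2})$. Now (B.1) and (B.3) give the stated size and power. ∎

### B.3 A Least Favorable Prior

Call $H$ *smooth* if it has a Lipschitz density $h$ on $[0,r_*]$ that is positive on $(0,r_*)$ and vanishes at $r_*$.

**Lemma B.1.** *Let $H$ be smooth, with $\bar f_1<\gamma$. There is a continuous function $w\ge0$ on $[0,r_*]$ such that*
$$\int\frac{w(r)}{r+\kappa}\,dH=N(1,\kappa)\qquad\text{for all }\kappa>0.$$

*Proof.* Define
$$m_1(\zeta)=\int\frac r{r-\zeta}\,dH,\qquad m_2(\zeta)=\int\frac{r^2}{(1+r)(r-\zeta)}\,dH .$$
These are Stieltjes transforms of compactly supported densities that are Lipschitz on $\mathbb R$. They therefore extend continuously to the closed upper half-plane.

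The function $\gamma-m_2$ has no zero there. Indeed:

- $\operatorname{Im}m_2>0$ in the open half-plane and on $(0,r_*)$;
- $m_2<0$ on $[r_*,\infty)$;
- $m_2\le m_2(0)=\bar f_1<\gamma$ on $(-\infty,0]$.

Put $q=m_1/(\gamma-m_2)$ and $\Psi=q^2(\gamma-m_2)$. The function $\Psi$ is analytic in the upper half-plane and continuous up to the real line. It is real on $\mathbb R\setminus[0,r_*]$ and vanishes at infinity. By reflection and Cauchy's formula, it is the Stieltjes transform of $\pi^{-1}\operatorname{Im}\Psi$.

The identity $q^2=2q\operatorname{Re}q-|q|^2$ gives, on $[0,r_*]$,
$$\operatorname{Im}\Psi=2\operatorname{Re}q\,\operatorname{Im}m_1+|q|^2\operatorname{Im}m_2=\pi h(r)\Big\{2r\operatorname{Re}q+\frac{r^2|q|^2}{1+r}\Big\}.$$
Finally, $N(1,\kappa)=\int(1+r)(r+\kappa)^{-1}dH+\Psi(-\kappa)$. The lemma therefore holds with
$$w(r)=\frac{|1+r+r\,q(r)|^2}{1+r}.\qquad ∎$$

### B.4 Proof of Theorem 3(ii)

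Call a test *invariant* if it is unchanged by $(x,Y)\mapsto(Ox,YO^\top)$ for every orthogonal $O$. Averaging a test over $O$ makes it invariant. This neither raises its size over $\mathcal O_k$ nor lowers its minimum power. Multiplying the test by $1-o(1)$ then brings its size down to $\alpha$.

It therefore suffices to consider invariant tests $\varphi$ of level $\alpha$ at $\mathcal R_k$. In Steps 1–5, $H$ is smooth and $\mathcal R=\mathcal R_k\in\mathcal C_f$ is any sequence with limit $H$.

*Step 1: the prior.* With $w$ from Lemma B.1, put
$$\Pi=w(\mathcal R),\qquad \varepsilon=\delta\sqrt{2k}\big/\operatorname{tr}\{\Pi(I+\mathcal R)^{-1}\}.$$
Lemma B.1 at $\kappa=1$ gives $\varepsilon\sim\delta e_H^2\sqrt{2/k}$.

If $\mu\sim\mathcal N_k(0,\varepsilon\Pi)$, then $\lambda(\mu,\mathcal R)=\delta\sqrt{2k}\{1+O_p(k^{-1/2})\}$. Rescaling $\mu$ so that $\lambda=\delta\sqrt{2k}$ moves it by $O_p(k^{-1/4})$. Since $T\succeq I$, this changes the law of $x$ by $o(1)$ in total variation. It is thus enough to bound the power when $x\sim\mathcal N_k(0,T+\varepsilon\Pi)$, independently of $Y$.

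Let $A=A_{a_*}$ with $a_*=1-\bar f_1/\gamma$, and put
$$F=\Pi-TAT.$$
Lemmas A.2 and B.1 show that $k^{-1}\operatorname{tr}(A_aF)\to0$ for every $a>0$. The Stieltjes transform of $\bar F\,d\varrho$ therefore vanishes on the negative axis, and so
$$\bar F=0.\tag{B.5}$$

*Step 2: an enlarged experiment.* Write $g=(g_0^\top,z^\top)^\top\in\mathbb R^{2k}$, and set
$$L=(R^{1/2},\,I),\qquad y_0=R^{1/2}g_0,\qquad x=Lg=y_0+z.$$
Under the law $P$, let $g\sim\mathcal N_{2k}(0,I)$, independently of $Y$. Under the law $Q$, let $Y$ keep its distribution, and let
$$g\mid Y\sim\mathcal N_{2k}(0,I+\varepsilon C),\qquad C=L^\top AL+\operatorname{diag}(0,F).$$
The norm of $C$ has a nonrandom bound, so $Q$ is well defined for large $k$. Since $LL^\top=T$, we have $LCL^\top=TAT+F=\Pi$. Thus $(x,Y)$ has the null law under $P$, and the law of Step 1 under $Q$.

From now on we work under $P$. Expanding the normal density gives
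$$\log\frac{dQ}{dP}=\frac\varepsilon2(g^\top Cg-\operatorname{tr}C)-\frac{\varepsilon^2}4\operatorname{tr}C^2+o_p(1),$$
where
$$g^\top Cg-\operatorname{tr}C=\{x^\top Ax-\operatorname{tr}(AT)\}+\{z^\top Fz-\operatorname{tr}F\},$$
$$\operatorname{tr}C^2=\operatorname{tr}(AT)^2+2\operatorname{tr}(AF)+\operatorname{tr}F^2=ke_H^{-2}+\operatorname{tr}F^2+o_p(k).$$

Let $S'=S+y_0y_0^\top/\nu$, and define $F'$ as $F$ with $S'$ in place of $S$. The difference $F-F'$ has rank at most one and bounded norm, and it is independent of $z$. Also, $\operatorname{tr}(AT)-\mathrm E\operatorname{tr}(AT)=O_p(1)$ by (A.4). With $\Delta=e_H\delta$, it follows that
$$\log\frac{dQ}{dP}=\Big(U-\frac{\Delta^2}2\Big)+\Big(V-\frac{\varepsilon^2}4\operatorname{tr}F'^2\Big)+o_p(1),\tag{B.6}$$
where
$$U=\frac\varepsilon2\{x^\top Ax-\mathrm E\operatorname{tr}(AT)\},\qquad V=\frac\varepsilon2(z^\top F'z-\operatorname{tr}F').$$
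The statistic $U$ is invariant, and $U\Rightarrow\mathcal N(0,\Delta^2)$.

Each exponent used here and below is a sum of terms of three kinds: bounded variables; conditionally centered Gaussian quadratic forms with matrices of norm $O(k^{-1/2})$; and the centered trace controlled by (A.4). The exponentials are therefore bounded in every fixed $L^p$ for large $k$. Hence $o_p(1)$ terms in the exponents may be dropped inside expectations, at a cost of $o(1)$.

*Step 3: a symmetry.* Choose an eigenbasis $v_1,\dots,v_k$ of $S'$ as in Section A.2. Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs, and put $D=\sum_j\sigma_jv_jv_j^\top$. Let $Y'$ have rows $y_0^\top,\dots,y_\nu^\top$. We claim that $(Y'D,Dz)$ has the law of $(Y',z)$.

Given $S'$, the matrix $Y'$ has the unique law on $\{M:M^\top M=\nu S'\}$ that is invariant under orthogonal multiplication on the left. Right multiplication by $D$ preserves this set and commutes with the left action. It therefore preserves the conditional law. The vector $z$ is standard normal and independent of $(Y',D)$, so the claim follows.

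This transformation sends $(x,Y)$ to $(Dx,YD)$ and fixes $S'$. It therefore fixes $\varphi$, $U$ and $F'$. Write $F'_{ij}=v_i^\top F'v_j$ and $\tilde z_j=v_j^\top z$. The transformation sends $V$ to $V_1+V_2$, where
$$V_1=\frac\varepsilon2\sum_jF'_{jj}(\tilde z_j^2-1),\qquad V_2=\varepsilon\sum_{i<j}F'_{ij}\tilde z_i\tilde z_j\sigma_i\sigma_j .$$
Given $Y'$ and the basis, the $\tilde z_j$ are independent standard normals.

*Step 4: averaging over the signs.* Up to a factor tending to one, $S'$ is a sample covariance matrix with $\nu+1$ rows. Lemma A.3 and (B.5) give $k^{-1}\sum_jF_{jj}'^2\to0$. Hence $V_1=o_p(1)$.

Write $V_2=\sigma^\top B\sigma/2$, where $B$ has zero diagonal and $B_{ij}=\varepsilon F'_{ij}\tilde z_i\tilde z_j$ for $i\ne j$. Then
$$\|B\|\le2\varepsilon\|F'\|\max_j\tilde z_j^2=o_p(1).$$
The variable $V_2$ is affine in each sign, and $\cosh t\le e^{t^2/2}$. Replacing the signs one at a time by standard normals can therefore only increase $\mathrm E_\sigma e^{V_2}$. On the event $\|B\|<1$, this gives
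$$\mathrm E_\sigma e^{V_2}\le\det(I-B)^{-1/2}=\exp\big[\tfrac14\operatorname{tr}B^2\{1+o_p(1)\}\big].$$

The conditional mean of $\operatorname{tr}B^2$ is at most $\varepsilon^2\operatorname{tr}F'^2=O(1)$. Its conditional variance is $O(\varepsilon^4k)=o(1)$, because the row sums $\sum_jF_{ij}'^2$ are bounded. Consequently,
$$\mathrm E_\sigma\exp\big(V_2-\tfrac14\varepsilon^2\operatorname{tr}F'^2\big)\le1+o_p(1).$$
Combining this with (B.6) and Step 3 yields
$$\mathrm E_Q\varphi\le\mathrm E_P\big(\varphi\,e^{U-\Delta^2/2}\big)+o(1).$$

*Step 5: the power bound.* Take $c=\exp(\Delta z_\alpha-\Delta^2/2)$. Since $\mathrm E_P\varphi\le\alpha$,
$$\mathrm E_P\big(\varphi\,e^{U-\Delta^2/2}\big)\le c\alpha+\mathrm E_P\big(e^{U-\Delta^2/2}-c\big)_+\to\Phi(\Delta-z_\alpha).$$
This proves the result for smooth $H$.

*Step 6: general $H$.* Choose smooth $H_j$ converging weakly to $H$, each with mean FMI below $\gamma$. Then $e_{H_j}\to e_H$. For each $j$, choose $\mathcal R_k^{(j)}\in\mathcal C_f$ with limit $H_j$.

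Let $\pi_{k,j}$ be the supremum, over invariant tests of level $\alpha$ at $\mathcal R_k^{(j)}$, of the minimum power on $\{\lambda=\delta\sqrt{2k}\}$. We have shown that $\limsup_k\pi_{k,j}\le\Phi(e_{H_j}\delta-z_\alpha)$. Let $j(k)\to\infty$ slowly enough. Then $\mathcal R_k^{(j(k))}$ has limit $H$, and $\limsup_k\pi_{k,j(k)}\le\Phi(e_H\delta-z_\alpha)$. ∎

### B.5 Proof of Theorem 2(i)

If $\gamma>f$, apply Theorem 3(ii) with $H$ the point mass at $r_*$. For this $H$ we have $e_H^2=1-f^2/\gamma$.

Let $\gamma\le f$. As before, it suffices to consider invariant tests. Take $\mathcal R=\operatorname{diag}(0,r_*,\dots,r_*)$. Take $\mu$ along the first axis, with $\|\mu\|^2=\lambda\in\{0,\delta\sqrt{2k}\}$. Put $t=1+(1+1/m)r_*$, and let $P_0$ be the projection onto the kernel of $S$.

An invariant test is a function of $(YY^\top,Yx,\|P_0x\|^2)$. The row space of $Y$ is orthogonal to the first axis, and $T$ acts on it as multiplication by $t$. Hence $(YY^\top,Yx)$ has a law that does not depend on $\lambda$, and it is independent of
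$$\|P_0x\|^2\sim(\sqrt\lambda+Z)^2+t\chi^2_{k-1-\nu}.$$
Here $Z\sim\mathcal N(0,1)$ is independent of the $\chi^2$ variable.

The first summand is $\lambda+o_p(\sqrt k)$, and the standardized $\chi^2$ law converges to the normal law in total variation. The problem is thus asymptotically a unit-variance normal shift of size
$$\frac{\delta\sqrt{2k}}{t\sqrt{2(k-1-\nu)}}\le\frac{(1-f)\delta}{\sqrt{1-\gamma}}+o(1).$$
The Neyman–Pearson lemma gives the bound. The argument is unchanged when $\gamma=0$, whether or not $m$ grows. ∎

### B.6 Proofs of the Propositions

*Proof of Proposition 1.* The algorithm uses the data only through values of $\mathcal D$, which are invariant to re-parametrization.

By Assumption 1, $\Gamma$ is within $o_p(1)$ of the Gram matrix of the $\xi_\ell$, which has rank at most $k$. The matrix in step 2 of the algorithm is therefore also within $o_p(1)$ of that Gram matrix. After a common orthogonal transformation, $\widehat\xi_\ell=\xi_\ell+o_p(1)$. Such a transformation does not alter the conditional law of $p$, because the added noise is isotropic.

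Finally, $\widehat d$ is continuous in $Y$, and $p$ is continuous in $K$ wherever $K$ is not a multiple of $I$. The continuous mapping theorem completes the proof. ∎

*Proof of Proposition 2.* Let $A$ be $I$ or $A_1=(I+S)^{-1}$. Since $S\mu=0$, we have $\mu^\top A\mu=\delta\sqrt{2k}$. Also, $k^{-1}\operatorname{tr}(AT)^2\to\tau(A^2)/(1-f)^2$.

Given $(Y,c)$, (B.3) shows that the standardized statistic is asymptotically normal. Its shift under the alternative is $e'\delta$, where
$$e'=(1-f)\,\tau(A^2)^{-1/2}.$$
The function $\alpha\mapsto\Phi(e'\delta-z_\alpha)$ is concave. By Jensen's inequality, the power is at most $\Phi(e'\delta-z_\alpha)+o(1)$. Taking $A=I$ proves (i).

For (ii), the same formula gives $e'=e(\gamma,f)$ at $A=A_{a_*}$, where $a_*=(1-f/\gamma)_+$ and $A_0=P_0$. This follows from (B.1) if $\gamma>f$, and from $\operatorname{tr}P_0/k\to1-\gamma$ otherwise. Since $a_*<1$ and $\tau(A_a^2)$ is strictly increasing in $a$, the value of $e'$ at $A_1$ is smaller. ∎
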